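\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cT}{\mathcal T}

\title{Identifying single-cell trajectories from one RNA velocity snapshot\\ under unknown stationary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trajectory inference seeks the differentiation tree behind a population of cells. The data, however, superpose this tree with other sources of variation, some of which have a velocity of their own. In this article we prove that one snapshot of expression and RNA velocity determines the tree under additive stationary noise of any size and unknown law. The noise may be arbitrarily dependent across genes, and it may oscillate or diffuse. Under explicit geometric assumptions, we classify all the trajectories that can produce the same data: they are mixtures of finitely many translates of the true one. The true tree is therefore the unique shortest explanation, up to translation. The classification extends to networks with cycles, where the velocity is determined exactly up to a circulation. We derive an estimator that recovers the topology and the edge lengths, and that converges at rate $N^{-1/2}$ in regular parametric families. Finally, for populations without division or death along the way, we estimate terminal states and fate probabilities at rate $N^{-1/2}$ with no parametric model for the trajectory or the noise.
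\end{abstract}

\section{Introduction}

A single-cell sequencing experiment observes each cell once. From this snapshot, trajectory inference tries to reconstruct the process that the cells are going through, typically a tree of successive fate decisions \cite{saelens}. Differentiation is only one of the reasons why two cells differ. Cells also oscillate, fluctuate and carry persistent offsets, and none of this goes away when more cells are sequenced. We ask whether the data determine the tree all the same.

\subsection{Trajectory inference, a deconvolution problem}
When the other sources of variation add to the state of the cell, the law of the expression profiles is the convolution of a measure on the tree with the law of the noise. For Gaussian noise, low-dimensional supports can be recovered at logarithmic rates \cite{genovese,fefferman}. For completely unknown noise they cannot be recovered at all, since signal and noise can be exchanged.

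The closest positive result is that of Gassiat, Le~Corff and Leh\'ericy \cite{gll}. They prove that an unknown noise can be removed if its coordinates split into two independent blocks and the signal satisfies a dependence condition. Capitao-Miniconi, Gassiat and Leh\'ericy \cite{cgl} estimate supports in that setting. Schennach and Hu \cite{schennach} identify scalar errors-in-variables regressions, also with independent errors. This independence is not available here. An oscillating program, for instance, couples the genes to each other and to their velocities.

\subsection{RNA velocity}
RNA velocity attaches to each cell an estimate of the time derivative of its expression profile \cite{lamanno}. It thereby addresses the ambiguities of dynamic inference from expression alone \cite{weinreb}. Maignant, Conrad and von~Tycowicz \cite{velotree} use it to infer trees, by comparing the backward integral curves of the velocity field with a varifold distance. They prove that the squared distance approximates a path distance when the curves lie exactly on an embedded tree. On real data they have to discard the cycling cells, and they name weighted trees and cyclic topologies as the next goals.

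Local denoising does not close the gap between this theory and the data. Smoothing velocities over a proximity graph can leave a persistent bias at bifurcations \cite{meng}. Moreover, a process such as the cell cycle, which can run largely independently of other programs \cite{schwabe}, contributes a true velocity that averaging does not remove. Hodge decompositions have been proposed to separate the rotational part of the observed field \cite{velde}. They split the field, but do not undo the displacement of the cells.

\subsection{Our method}
Our starting point is that differentiation has a beginning and an end, while a stationary process has neither. The flux of a stationary process is divergence-free, up to a diffusion term that we show to be identifiable. The divergence of the observed flux is therefore the measure of sources and sinks of the tree, blurred by the \emph{same} noise that blurs the expression profiles. Two blurred images with a common blur allow the blur to be cancelled.

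We prove that the equation left after this cancellation is rigid, and we find all its solutions (Theorem~\ref{thm:main}). The result holds for every sampling density and every velocity profile, so nothing needs to be known about proliferation, death or capture rates. We then turn the equation into an estimator of the weighted tree (Theorem~\ref{thm:recovery}) and an estimator of the terminal fates (Theorem~\ref{thm:fates}). Compared with \cite{gll,cgl}, the signal in Theorem~\ref{thm:main} is more special, being one-dimensional, but the noise need not have any independent blocks.

\subsection{Organization of the article}
Section~\ref{sec:background} recalls the two tools that we borrow. Section~\ref{sec:methods} describes the model and the estimators. Section~\ref{sec:theory} states the guarantees, which are proved in Appendix~\ref{app}. Section~\ref{sec:examples} gives examples and shows why assumptions are needed.

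\section{Background}\label{sec:background}

Throughout, $d\ge2$ and $\ell$ denotes length, that is, one-dimensional Hausdorff measure. We write $e_\omega(x)=e^{i\omega\cdot x}$, and $\hat\mu(\omega)=\mu(e_\omega)$ for the Fourier transform. If $\mu$ has compact support, $\hat\mu$ is entire. Consequently, a convolution of two compactly supported distributions vanishes only if one of them does.

\subsection{Kernel distance between vector fields}
Currents and varifolds represent a geometric object as a linear functional on a reproducing kernel Hilbert space, and compare objects in the dual norm \cite{vaillant,kaltenmark}. We use the Gaussian kernel $e^{-|x-y|^2/\sigma^2}$, with any fixed $\sigma>0$. It is the Fourier transform of the Gaussian measure $\nu=\mathcal N(0,2\sigma^{-2}I)$. The dual norm of a functional $T$ is then the norm of $\omega\mapsto T(e_\omega)$ in $L^2(\nu)$.

\subsection{Two-channel blind deconvolution}
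Suppose that $\rho*\varphi$ and $\alpha*\varphi$ are observed and that $\varphi$ is unknown. The cross relation $(\alpha*\varphi)*\rho=(\rho*\varphi)*\alpha$ tests a candidate pair $(\rho,\alpha)$ without estimating $\varphi$. This idea comes from blind channel identification \cite{xu}, and the contrast in \cite{gll} cancels the noise in a similar way. For finite filters, uniqueness holds when the two channels have no common zero. We will derive uniqueness from geometry instead.

\section{Methods}\label{sec:methods}

\subsection{Observation model}
An \emph{edge} is the image of a $C^2$ embedding $\gamma:[0,1]\to\bR^d$, whose derivative we write $\partial\gamma$. A \emph{network} $G$ is a finite union of edges, any two of which meet in a set of zero length. It is a \emph{tree} if the edges meet only at their endpoints, the \emph{nodes}, and form a tree. It is \emph{curved} if $\partial\gamma$ and $\partial^2\gamma$ are linearly independent almost everywhere on each edge. Their span at $x$ is the osculating plane $O_x$.

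A \emph{trajectory} $S=(G,\rho,v)$ consists of a network, a probability measure $\rho$ on $G$ with an almost everywhere positive density with respect to length, and a bounded tangent field $v$. The flux, which is the density times the signed speed, is assumed absolutely continuous on each edge. The \emph{balance measure} $\alpha=-\operatorname{div}(v\rho)$ is defined by
\begin{equation}\label{eq:alpha}
\int f\,d\alpha=\int\nabla f\cdot v\,d\rho .
\end{equation}
Integration by parts gives $\alpha=\alpha_0+g\rho$, where $\alpha_0$ is supported on the nodes and $g\in L^1(\rho)$. The atoms record the cells that enter or leave at a node, and $g$ records the loss of flux along the edges. The total mass of $\alpha$ is zero.

We observe $N$ independent copies $(Y_k,W_k)$ of
\begin{equation}\label{eq:model}
Y=X+\xi,\qquad W=v(X)+\zeta+\eta .
\end{equation}
Here $X\sim\rho$ is the state of the cell. The noise $\xi$ and its velocity $\zeta$ are jointly independent of $X$. The error $\eta$ satisfies $\bE[\eta\mid X,\xi,\zeta]=0$ and may otherwise depend on everything. We assume that $\zeta$ and $\eta$ are integrable. The law $\varphi$ of $\xi$ is arbitrary.

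The noise is called \emph{stationary} if, for some symmetric matrix $B$,
\begin{equation}\label{eq:stationary}
\bE[i\omega\cdot\zeta\,e_\omega(\xi)]=Q(\omega)\hat\varphi(\omega)\quad\text{for all }\omega\in\bR^d,\qquad Q(\omega)=\omega^\top B\omega .
\end{equation}
The matrix $B$ is also unknown. Condition \eqref{eq:stationary} holds in the following cases, and it is preserved by independent sums.
\begin{itemize}
\item \emph{Static noise.} If $\bE[\zeta\mid\xi]=0$, it holds with $B=0$.
\item \emph{Stationary dynamics.} If $(\xi,\zeta)$ are the position and the derivative of a stationary process with $C^1$ paths, it holds with $B=0$, because $\bE e_\omega(\xi_t)$ is constant in $t$. This includes any oscillator with uniformly distributed phase.
\item \emph{Stationary diffusions.} If $\xi$ is a stationary diffusion with constant diffusion coefficient $\Sigma$ and $\zeta$ is its drift, It\^o's formula gives $B=\Sigma\Sigma^\top/2$.
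\item \emph{Correlated Gaussian errors.} If $(\xi,\zeta)$ is a centered Gaussian vector, $B$ is minus the symmetric part of $\operatorname{Cov}(\zeta,\xi)$. This includes Gaussian errors on expression that propagate linearly to the velocity.
\end{itemize}
All noise is assumed stationary from now on. By independence, two observable functions factor as
\begin{equation}\label{eq:channels}
p(\omega):=\bE e_\omega(Y)=\hat\rho\,\hat\varphi,\qquad
q(\omega):=\bE[i\omega\cdot W e_\omega(Y)]=(\hat\alpha+Q\hat\rho)\,\hat\varphi .
\end{equation}
Equations \eqref{eq:alpha}--\eqref{eq:channels} make sense for any compactly supported $\rho$ and any bounded $v$.

\subsection{Algorithm}
The input consists of the data, a tolerance $\varepsilon>0$ and a class of candidate trees. Primes indicate the objects attached to a candidate.
\begin{description}
\item[Step 1. Compute the two channels,] that is, the empirical versions $p_N$ and $q_N$ of $p$ and $q$.
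\item[Step 2. Compare each candidate with the data] through
\[
D_N(S',B')=\big\|\,q_N\hat\rho'-p_N(\hat\alpha'+Q'\hat\rho')\,\big\|_{L^2(\nu)} .
\]
\item[Step 3. Return a shortest candidate] among those with $D_N(S',B')\le\varepsilon$ for some $B'$.
\end{description}
For $B'=0$, the discrepancy $D_N$ is the kernel norm of the divergence of the field that places the vector $W_k-v'(x)$ at $Y_k+x$, averaged over $k$ and over $x\sim\rho'$. The noise law does not appear in it.

\subsection{Candidate trees}
Fix $M\ge2$. A member of the class $\cT_M$ is a trajectory on a tree with at most $M$ edges, rooted at the origin. Each edge $e$ is oriented away from the root and has a parameterization $\gamma_e$, a density $a_e$ and a flux $j_e$ on $[0,1]$. Thus $\rho$ is the image of the measures $a_e\,ds$, and $v\circ\gamma_e=j_e\,\partial\gamma_e/a_e$. We require the following.
\begin{itemize}
\item The norms $|\gamma_e|$, $|\partial\gamma_e|$, $|\partial^2\gamma_e|$ are at most $M$, and $|\partial\gamma_e|\ge1/M$.
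\item The functions $a_e$ and $j_e$ take values in $[1/M,M]$, and $\partial^2\gamma_e$, $a_e$, $j_e$ are $M$-Lipschitz.
\item Points at distance $\tau$ in the abstract tree with unit edges have images at least $(\tau/M)^M$ apart.
\end{itemize}
The last condition allows the tangential branching considered in \cite{velotree}. The class is compact for $C^2$ convergence of the $\gamma_e$ and uniform convergence of the $a_e$ and $j_e$. Each member has $\alpha_0(\{0\})\neq0$.

One may also restrict the algorithm to a family $S_\theta\in\cT_M$ on a fixed abstract tree, such as a family of splines, with $\theta$ in a compact subset of a Euclidean space. We call the family \emph{regular} at an interior point $\theta_0$ if $\gamma_e,a_e,j_e$ are smooth in $(\theta,s)$, and if $\theta\mapsto(\rho_\theta,\alpha_\theta)$ is injective with injective derivative at $\theta_0$. This only says that the parameters are not redundant. It does not involve the noise.

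\subsection{Terminal fates}\label{sec:fates}
Consider a steady state in which cells enter at a root $x_0$, neither divide nor die along the way, and leave at $L\ge2$ terminal states $x_0+b_l$ with probabilities $w_l$. Then, for some $\kappa>0$,
\begin{equation}\label{eq:conservative}
\alpha=\kappa\Big(\sum_{l=1}^L w_l\,\delta_{x_0+b_l}-\delta_{x_0}\Big).
\end{equation}
The terminal states and their probabilities are the usual targets of fate mapping \cite{cellrank}. Let $\vartheta=(w_l,b_l)_{l\le L}$ range over a compact set $\Theta$ on which the $w_l$ are positive and the $b_l$ are linearly independent. Put
\[
F_\vartheta(u)=\sum_l w_l e^{u\cdot b_l},\qquad Z_\vartheta=\{u\in\bR^d:F_\vartheta(u)=1\},\qquad \Psi(u)=\bE[u\cdot W e^{u\cdot Y}].
\]
When $B=0$, we will see that $\Psi$ vanishes exactly on $Z_\vartheta$ near the origin, whatever the noise. This is reminiscent of Wald's identity for stopped random walks \cite{wald}.

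We have $F_\vartheta(0)=1$ and $\nabla F_\vartheta(0)\ne0$. By the implicit function theorem and compactness, for small $r_0$ and $|u|\le r_0$, the local projection $\pi_\vartheta(u)$ of $u$ onto $Z_\vartheta$ along $\nabla F_\vartheta(0)$ is defined and smooth in $(\vartheta,u)$. With $\Psi_N$ the empirical version of $\Psi$, we estimate the fates by a measurable minimizer
\begin{equation}\label{eq:fateestimator}
\vartheta^*\in\operatorname*{argmin}_{\vartheta'\in\Theta}\int_{|u|\le r_0}\Psi_N(\pi_{\vartheta'}(u))^2\,du .
\end{equation}

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Assumptions}
Two trajectories are \emph{confusable} if, for some choice of noise and error for each, they give the same law of $(Y,W)$. Translates are always confusable, since the noise need not be centered. We make three assumptions on the true trajectory.

\begin{assumption}\label{A1}
No piece of the network is repeated. Precisely, $G$ is curved and $\ell(G\cap(G+c))=0$ for every $c\ne0$.
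\end{assumption}

\begin{assumption}\label{A2}
The trajectory is not itself stationary, that is, $\alpha\neq0$.
\end{assumption}

\begin{assumption}\label{A3}
Either $\alpha_0\ne0$, or $G$ is \emph{twisted}: for every two-dimensional linear subspace $P$, we have $O_x\cap P=\{0\}$ for almost every $x\in G$.
\end{assumption}

On a tree, Assumption~\ref{A2} only says that the cells move. Assumptions~\ref{A2} and \ref{A3} both hold, in every dimension, as soon as a positive flux leaves the root. The twisted case covers fluxes that vanish at the root and at all the leaves, as when these are fixed points.

For real-analytic edges, twisted means that no edge lies in a three-dimensional affine subspace. Indeed, if $O_x$ meets $P$ nontrivially on a set of positive length, then the projection of an edge along $P$ has collinear first and second derivatives everywhere, and so lies in a line. The converse is clear.

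\subsection{Results}

\begin{theorem}\label{thm:main}
Let $S$ satisfy Assumptions \ref{A1}--\ref{A3}, and let $S'$ be any trajectory. If $\alpha_0=0$, assume that $G'$ is curved. The following are equivalent.
\begin{enumerate}
\item[(i)] $S$ and $S'$ are confusable.
\item[(ii)] $\alpha*\rho'=\alpha'*\rho$.
\item[(iii)] There is a finitely supported probability measure $\beta$ such that $\rho'=\beta*\rho$ and $\alpha'=\beta*\alpha$.
\end{enumerate}
Suppose that they hold, and that $\ell(G')<2\ell(G)$ or $G'$ satisfies Assumption~\ref{A1}. Then $(G',\rho',\alpha')$ is a translate of $(G,\rho,\alpha)$. If moreover $G$ is a tree, then $S'$ is a translate of $S$.
\end{theorem}

The data thus determine the embedded tree, its edge lengths, the density of cells and their velocity. By \eqref{eq:channels}, they then determine the noise law as well. The theorem rests on three lemmas.

\begin{lemma}\label{lem:cross}
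Given $(S,B)$ and $(S',B')$, put
\[
H=\hat\alpha\hat\rho'-\hat\alpha'\hat\rho+(Q-Q')\hat\rho\hat\rho' .
\]
If the two models give the same law of $(Y,W)$, then $H=0$ near the origin of $\bR^d$. If $H=0$ near the origin, then $B=B'$ and $\alpha*\rho'=\alpha'*\rho$.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\begin{lemma}\label{lem:dimension}
If $G$ is curved and $S'$ is any trajectory, then $\rho*\rho'$ gives zero mass to every Borel set of finite length.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\begin{lemma}\label{lem:lie}
Let $G$ be twisted and $G'$ be curved. There are a countable subgroup $\Lambda\subset\bR^d$ and a Borel set $\Omega\subset G\times G'$ of full measure for $\rho\otimes\rho'$ with the following property. If $(x,y)$ and $(\tilde x,\tilde y)$ lie in $\Omega$ and $x+y=\tilde x+\tilde y$, then $x-\tilde x\in\Lambda$ or $x-\tilde y\in\Lambda$.
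\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

Lemma~\ref{lem:lie} is a measure-theoretic form of a fact from Lie's theory of translation surfaces: a surface that is a sum of two curves in two essentially different ways spans at most three dimensions (see \cite{little} for that theory).

Here is the outline of the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:cross} cancels the noise. Lemma~\ref{lem:dimension} splits the resulting equation into a part carried by curves and a part carried by surfaces. If $\alpha_0\neq0$, the first part equates combinations of translates of $\rho'$ and of $\rho$. Otherwise, Lemma~\ref{lem:lie} turns the second part into an identity between products of linear forms, which factor uniquely. In both cases, Assumption~\ref{A1} then forces $\rho'$ to be a mixture of translates of $\rho$.

\medbreak
We now turn to finite samples. Let $d_G$ denote the path distance on $G$.

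\begin{theorem}\label{thm:recovery}
Let $S\in\cT_M$ satisfy Assumption~\ref{A1}, let $\bE|W|^2<\infty$, and let $\delta>0$. There are $\varepsilon_0,C>0$ such that the following holds for all $N$ and all $\varepsilon\le\varepsilon_0$, with probability at least $1-C/(N\varepsilon^2)$.
\begin{enumerate}
\item[(a)] The algorithm has an output. For every output $S^*$ there is a homeomorphism $h:G\to G^*$, sending root to root, such that
\[
|h(x)-x|\le\delta,\qquad |d_{G^*}(h(x),h(y))-d_G(x,y)|\le\delta\qquad\text{for all }x,y\in G .
\]
Moreover, $\|h_\#\rho-\rho^*\|_{TV}\le\delta$, and $|v^*\circ h-v|\le\delta$ almost everywhere.
\item[(b)] If $S=S_{\theta_0}$ and the algorithm is restricted to a family that is regular at $\theta_0$, then every output satisfies $|\theta^*-\theta_0|\le C\varepsilon$.
\end{enumerate}
If $|W|$ has a finite exponential moment, the probability is at least $1-2e^{-N\varepsilon^2/C}$.
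\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

The constants depend on $\delta$ and on the model, but not on $N$ or $\varepsilon$. A small fixed $\varepsilon$ recovers the topology exactly, with a failure probability that is exponentially small under the moment condition. Any choice with $\varepsilon\to0$ and $N\varepsilon^2\to\infty$ is consistent for the weighted tree. In (b), taking $\varepsilon$ of order $N^{-1/2}$ gives the parametric rate, although the noise law ranges over an infinite-dimensional set. Part (b) uses the infinitesimal version of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:linear}
In the setting of Theorem~\ref{thm:recovery}(b), let $U\subset\bR^d$ be a ball around the origin, and take $S'=S_\theta$ in the definition of $H$. The map $(\theta,B')\mapsto H\in L^2(U)$ has injective derivative at $(\theta_0,B)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

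For the fates, the parametric rate needs no parametric model for the trajectory. The cells need not even lie on a network.

\begin{theorem}\label{thm:fates}
Let $\rho$ be any compactly supported probability measure and $v$ any bounded field such that \eqref{eq:conservative} holds with $\vartheta\in\Theta$. Assume that $B=0$ and that $\bE[(1+|W|^2)e^{2r|Y|}]<\infty$ for some $r>0$. Choose $r_0$ so small that $|\pi_{\vartheta'}(u)|\le r/2$ for all $\vartheta'\in\Theta$ and $|u|\le r_0$. Then the estimator \eqref{eq:fateestimator} satisfies
\[
\bE\operatorname{dist}(\vartheta^*,\vartheta)^2\le C/N,
\]
where the distance is taken up to relabeling of the fates and $C$ does not depend on $N$.
\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A bifurcation with an oscillator}
Let $\gamma_k(s)=(s,ks^2,s^3,s^4,0,0)\in\bR^6$. Take the trunk $\gamma_1([-1,0])$ and the two branches $\gamma_2([0,1])$ and $\gamma_3([0,1])$. This tree is twisted, and comparing the first two coordinates shows that it satisfies Assumption~\ref{A1}. Theorem~\ref{thm:main} therefore applies to every trajectory on it with $v\neq0$.

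Now add a uniform rotation in the last two coordinates. The observed integral curves become helices. Two cells in the same state but with different phases have disjoint histories, so a distance between integral curves separates them however many cells are sequenced. The tree is nevertheless identified. It remains so if the oscillator is replaced by any closed orbit, of any size and orientation, and if the other kinds of noise in Section~\ref{sec:methods} are added.

\subsection{A cell type with two origins}
Suppose that two routes merge, as discussed in \cite{velotree} for pancreatic $\alpha$-cells. Under our assumptions, Theorem~\ref{thm:main} identifies the network with its cycle, the density and the balance measure. It also shows exactly what is lost. Adding a constant flux around the cycle leaves $\alpha$ unchanged and so gives a confusable trajectory. If the noise is known to be static, this ambiguity disappears, because $\bE[We_\omega(Y)]/p$ then equals $\widehat{v\rho}/\hat\rho$ near the origin.

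\subsection{Why assumptions are needed}
Let $S$ and $S'$ be arbitrary, and let $X\sim\rho$ and $X'\sim\rho'$ be independent.
\begin{itemize}
\item \emph{Without velocities, nothing is identified.} The static noises $\xi=X'$ and $\xi'=X$ give the same $Y$.
\item \emph{Without stationarity, nothing is identified.} The noises $(X',v'(X'))$ and $(X,v(X))$ give the same $(Y,W)$.
\item \emph{Assumption~\ref{A2} cannot be dropped.} If $\alpha=\alpha'=0$, the two preceding noises are stationary.
\item \emph{Curvature cannot be dropped.} Two parallel segments with the same constant velocity are confusable by the first construction, whatever their lengths.
\item \emph{Repetitions must be excluded.} Let $c$ join the root of the bifurcation above to one of its leaves, and let $\beta=(\delta_0+\delta_c)/2$. Then $G\cup(G+c)$ is a tree with three fates, which by (iii) is confusable with a tree with two fates.
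\end{itemize}

\section{Conclusion}
One snapshot of expression and RNA velocity separates a differentiation tree from any additive stationary process, and we have described exactly the ambiguity that remains. This gives a statistical basis for inferring weighted trees from noisy velocity fields, and it says which features of a cyclic topology can be inferred.

The results have limits. The noise on expression must be additive and independent of the state. Theorem~\ref{thm:main} does not cover straight edges, nor untwisted networks without a point source or sink. Theorem~\ref{thm:recovery}(a) gives no rate in $\delta$, and the constants may be large when the noise is. Finally, both estimators solve nonconvex problems, and we make no claim about their computational cost.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Near the origin $p\ne0$, and \eqref{eq:channels} gives $q/p=\hat\alpha/\hat\rho+Q$. If the laws agree, this also equals $\hat\alpha'/\hat\rho'+Q'$, so $H=0$ near the origin.

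If $H=0$ near the origin, then $H=0$ on $\mathbb C^d$ because $H$ is entire. Take $\omega=-i\lambda u$ with $u\in\bR^d$ and $\lambda>0$. Then $\hat\rho(\omega)>0$ and
\begin{equation}\label{eq:tilt}
\frac{\hat\alpha(\omega)}{\hat\rho(\omega)}=\lambda\,\frac{\int u\cdot v\,e^{\lambda u\cdot x}\,d\rho}{\int e^{\lambda u\cdot x}\,d\rho}=O(\lambda),
\end{equation}
since $v$ is bounded. The same holds for $S'$. Hence $\lambda^2u^\top(B-B')u=O(\lambda)$ as $\lambda\to\infty$, and $B=B'$. The identity $H=0$ now reads $\alpha*\rho'=\alpha'*\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dimension}]
Let $\gamma_1$ be an edge of $G$ and $\gamma_2$ an edge of $G'$. For fixed $t$, consider the set of $s$ with $\partial\gamma_1(s)\parallel\partial\gamma_2(t)$. At each of its accumulation points, $\partial^2\gamma_1$ is parallel to $\partial\gamma_2(t)$ as well. Since $G$ is curved, this set is null. So the two tangents are independent on an open set of full measure in $(0,1)^2$. There the map $(s,t)\mapsto\gamma_1(s)+\gamma_2(t)$ is locally bi-Lipschitz, and the preimage of a set of finite length has zero area.
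\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lie}]
Let $\gamma_1$ be an edge of $G$ and $\gamma_2$ an edge of $G'$. Apply twistedness with $P$ the osculating plane of $\gamma_2$ at $t$, and use Fubini's theorem. The four vectors
\[
\partial\gamma_1(s),\quad\partial^2\gamma_1(s),\quad\partial\gamma_2(t),\quad\partial^2\gamma_2(t)
\]
are then linearly independent on an open set of full measure in $(0,1)^2$. Cover this set by countably many open rectangles contained in it, called patches. We choose them so that the sum map $(s,t)\mapsto\gamma_1(s)+\gamma_2(t)$ is an embedding on each patch, and so that the tangent line determines the parameter on each of its sides. Do this for every pair of edges.

Fix two patches, with curves $(\gamma_1,\gamma_2)$ and $(\gamma_3,\gamma_4)$, where $\gamma_1$ and $\gamma_3$ are edges of $G$. Their images are two $C^2$ surfaces. Near any common point, both are graphs over a common plane. Two $C^2$ maps have the same first and second derivatives almost everywhere on the set where they agree. So, after discarding a null set of $(s,t)$, the surfaces have the same tangent plane and the same second fundamental form $\mathrm{II}$ at every common point
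\[
\gamma_1(s)+\gamma_2(t)=\gamma_3(\tilde s)+\gamma_4(\tilde t).
\]

Write $\tau_k$ for the derivative of $\gamma_k$ at its parameter. The mixed derivative of a sum map vanishes, so $\mathrm{II}(\tau_1,\tau_2)=\mathrm{II}(\tau_3,\tau_4)=0$. The vectors $n_k=\mathrm{II}(\tau_k,\tau_k)$, $k=1,2$, are the normal components of $\partial^2\gamma_1$ and $\partial^2\gamma_2$, so they are independent. Writing $\tau_3=\lambda_1\tau_1+\lambda_2\tau_2$ and $\tau_4=\mu_1\tau_1+\mu_2\tau_2$, we obtain
\[
0=\lambda_1\mu_1n_1+\lambda_2\mu_2n_2,
\]
and hence $\lambda_1\mu_1=\lambda_2\mu_2=0$. As $\tau_3$ and $\tau_4$ are independent, either $\tau_3\parallel\tau_1$ and $\tau_4\parallel\tau_2$, or $\tau_4\parallel\tau_1$ and $\tau_3\parallel\tau_2$.

In the first case, $\tilde s$ is a Borel function of $s$ alone, and $\tilde t$ is a Borel function of $t$ alone. The equality of the sums becomes
\[
c_1(s):=\gamma_1(s)-\gamma_3(\tilde s(s))=\gamma_4(\tilde t(t))-\gamma_2(t)=:c_2(t).
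\]
Only countably many values are taken by $c_1$ on sets of positive measure. By Fubini's theorem, the pairs $(s,t)$ for which $c_1(s)=c_2(t)$ and this value is not one of them form a null set, which we discard. Thus $x-\tilde x=c_1(s)$ lies in a countable set. In the second case, the same argument puts $x-\tilde y$ in a countable set.

Let $\Lambda$ be generated by these countable sets, over all pairs of patches. Let $\Omega$ consist of the pairs $(x,y)$ such that $x$ and $y$ each lie on a single edge, and whose parameters lie in a patch and were never discarded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:cross} shows that (i) implies (ii). We next assume (ii) and prove (iii).

\smallskip\noindent\emph{Step 1: splitting by dimension.}
The measures $\alpha_0*\rho'$ and $\alpha_0'*\rho$ are carried by a set of finite length. The measures $(g\rho)*\rho'$ and $(g'\rho')*\rho$ are absolutely continuous with respect to $\rho*\rho'$, so they vanish on such a set by Lemma~\ref{lem:dimension}. Thus (ii) splits into
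\begin{equation}\label{eq:split}
\alpha_0*\rho'=\alpha_0'*\rho,\qquad (g\rho)*\rho'=(g'\rho')*\rho .
\end{equation}

\smallskip\noindent\emph{Step 2: a proportionality.}
For a countable subgroup $\Lambda\subset\bR^d$, let $\mathcal F$ be the space of bounded, complex, $\Lambda$-invariant Borel functions on $\bR^d$. By Assumption~\ref{A1}, the set $G_1=\{x\in G:(x+\Lambda)\cap G=\{x\}\}$ has full length in $G$. Its translates by $\Lambda$ are disjoint, so every bounded Borel function on $G_1$ extends to an element of $\mathcal F$. Define two linear forms on $\mathcal F$ by
\[
R_\omega(f)=\int fe_\omega\,d\rho,\qquad R'_\omega(f)=\int fe_\omega\,d\rho'.
\]
We claim that, for a suitable $\Lambda$ and all $\omega$ in a dense subset of $\bR^d$, there is a scalar $\chi(\omega)$ with
\begin{equation}\label{eq:proportional}
R'_\omega=\chi(\omega)R_\omega .
\end{equation}

Suppose first that $\alpha_0\ne0$. Let $\Lambda$ be generated by the supports of $\alpha_0$ and $\alpha_0'$. Integrating $fe_\omega$ against the first identity in \eqref{eq:split} gives $\hat\alpha_0(\omega)R'_\omega(f)=\hat\alpha_0'(\omega)R_\omega(f)$. The claim follows, since $\hat\alpha_0\ne0$ on a dense set.

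Suppose now that $\alpha_0=0$, so that $G$ is twisted. Take $\Lambda$ and $\Omega$ from Lemma~\ref{lem:lie}. For $f\in\mathcal F$, the product $f(x)f(y)$ depends only on $x+y$ when $(x,y)\in\Omega$. By Lusin's theorem, $\Omega$ is exhausted up to a null set by increasing compact sets on which this product is continuous. The induced function of $x+y$ is continuous on the image of each of them. Hence $f(x)f(y)=\Phi(x+y)$ almost everywhere, for a bounded Borel function $\Phi$. Integrating $\Phi e_\omega$ against the second identity in \eqref{eq:split} gives
\[
A_\omega(f)R'_\omega(f)=A'_\omega(f)R_\omega(f),\qquad\text{where}\quad A_\omega(f)=\int fe_\omega\,g\,d\rho
\]
and $A'_\omega$ is defined likewise. We have $\int g\,d\rho=0$, and $g\neq0$ by Assumption~\ref{A2}. So $g$ is not almost everywhere constant, and $A_\omega$ is not a multiple of $R_\omega$. On $\ker R_\omega$, the product of the linear forms $A_\omega$ and $R'_\omega$ vanishes identically, while $A_\omega$ does not. Therefore $R'_\omega$ vanishes on $\ker R_\omega$, which proves \eqref{eq:proportional}.

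\smallskip\noindent\emph{Step 3: the mixture.}
Apply \eqref{eq:proportional} to the indicator of the complement of $G_1+\Lambda$, and let $\omega\to0$. This shows that $\rho'$ is carried by $G_1+\Lambda$. Since $\rho'$ has a density with respect to length and that of $\rho$ is positive, we can write
\[
\rho'=\sum_{c\in\Lambda}\delta_c*(h_c\rho),\qquad h_c\ge0,\quad \sum_c h_c\in L^1(\rho).
\]
Now \eqref{eq:proportional} says that $\sum_ch_c(x)e^{i\omega\cdot c}=\chi(\omega)$ for almost every $x$. We may take this to hold simultaneously for a countable dense set of $\omega$. By uniqueness of the Fourier transform, the finite measure $\sum_ch_c(x)\delta_c$ is the same for almost every $x$. Call it $\beta$. Then $\rho'=\beta*\rho$, and $\beta$ is a probability measure.

The network $G'$ contains $G+c$ for each atom $c$ of $\beta$. By Assumption~\ref{A1} there are finitely many atoms, and
\begin{equation}\label{eq:length}
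\ell(G')=\ell(G)\cdot\#\operatorname{supp}\beta .
\end{equation}
Finally, (ii) gives $(\alpha'-\beta*\alpha)*\rho=0$, so $\alpha'=\beta*\alpha$. This proves (iii).

\smallskip\noindent\emph{Step 4: (iii) implies (i).}
Write $v'\rho'-\beta*(v\rho)=\tilde v\rho'$. The field $\tilde v$ is bounded, and $\tilde v\rho'$ is divergence-free because $\alpha'=\beta*\alpha$. Let $X\sim\rho$ and $X'\sim\rho'$ be independent. Give $S$ the noise $(X',\tilde v(X'))$ and give $S'$ the noise $(X,0)$. Both are stationary, and both models have $Y=X+X'$.

Before errors, the velocities are $V=v(X)+\tilde v(X')$ and $V'=v'(X')$. Since
\[
(v\rho)*\rho'+\rho*(\tilde v\rho')=\rho*(v'\rho'),
\]
they have the same conditional mean $m(Y)$ given $Y$. Given $(X,X')$, draw fresh independent copies $\bar V$ and $\bar V'$ from the conditional laws of $V$ and $V'$ given $Y$. Use the errors $\eta=\bar V'-m(Y)$ and $\eta'=\bar V-m(Y)$, which are conditionally centered. Given $Y$, both $V+\eta$ and $V'+\eta'$ are sums of independent draws from these two conditional laws, minus $m(Y)$. So the two models give the same law.

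\smallskip\noindent\emph{Step 5: the last assertions.}
If $\beta$ has two atoms, then $\ell(G')\ge2\ell(G)$ by \eqref{eq:length}, and $G'$ contains two translates of $G$, which violates Assumption~\ref{A1}. Under either hypothesis of the theorem, $\beta$ is therefore a point mass. After translation, $(v'-v)\rho$ is tangent to $G$ and divergence-free. If $G$ is a tree, its flux is constant on each edge and balanced at each node. Removing the leaves one at a time shows that it is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Dots denote derivatives along a direction $(\dot\theta,\dot B)$ in the kernel. By analyticity, the derivative of $H$ vanishes on $\mathbb C^d$.

\smallskip\noindent\emph{The matrix.}
Take $\omega=-i\lambda u$ and divide the derivative of $H$ by $\hat\rho^2$. We find that $\lambda^2u^\top\dot Bu$ equals the derivative of \eqref{eq:tilt} along $\dot\theta$, which is
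\[
\lambda\,\bE_\lambda[u\cdot\dot v]+\lambda\operatorname{Cov}_\lambda(u\cdot v,\dot a/a)+\lambda^2\operatorname{Cov}_\lambda(u\cdot v,u\cdot\dot\gamma).
\]
Here averages are taken on the abstract tree, with weight proportional to $a\,e^{\lambda u\cdot\gamma}$. For almost every $u$, the function $u\cdot x$ has a unique maximizer on $G$, because the support function of $G$ is differentiable almost everywhere. The weight then concentrates at one point as $\lambda\to\infty$. Since $\dot\gamma$ is continuous on the tree and $v$ is bounded, the last covariance tends to zero. Hence $\dot B=0$, and
\begin{equation}\label{eq:linear}
\alpha*\dot\rho=\dot\alpha*\rho .
\end{equation}

\smallskip\noindent\emph{The displacement.}
Regard $\dot\gamma$ as a continuous field $\psi$ on $G$, and write $\alpha_0=\sum_nm_n\delta_{x_n}$ with all $m_n\neq0$. Differentiating the integrals that define $\rho$ and $\alpha$ turns \eqref{eq:linear} into
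\[
\int f\,d\mu_0+\int\nabla f\cdot d\mu_1=0\qquad\text{for all test functions }f .
\]
Here $\mu_0$ is a finite measure without atoms, and
\[
\mu_1=\sum_nm_n\,\delta_{x_n}*\big((\psi-\psi(x_n))\rho\big)+(g\rho)*(\psi\rho)-(g\psi\rho)*\rho .
\]
Fix $n$. By Assumption~\ref{A1} and Lemma~\ref{lem:dimension}, all the terms except the $n$th are singular with respect to length on $G+x_n$. By the differentiation theorem for Radon measures, their total variation in the ball of radius $\epsilon$ around $x+x_n$ is $o(\epsilon)$, for almost every $x\in G$.

At such an $x$, interior to an edge, test with $f((\cdot-x-x_n)/\epsilon)$ and let $\epsilon\to0$. We obtain that $\nabla f\cdot(\psi(x)-\psi(x_n))$ has zero integral along the tangent line, for every $f$. So $\psi(x)-\psi(x_n)$ is tangent to $G$ at $x$. The root is one of the $x_n$ and is fixed, so $\psi$ is tangent to every edge. Each $\psi(x_n)$ is then tangent to $G$ almost everywhere. Since $G$ is curved, $\psi(x_n)=0$.

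\smallskip\noindent\emph{The weights.}
We can now integrate by parts along the edges. It follows that $\dot\rho$ and $\dot\alpha$ are measures on $G$. Each is the sum of a finitely supported part, $\dot\rho_0$ or $\dot\alpha_0$, and a part with a density. The atomic part of \eqref{eq:linear} reads $\alpha_0*\dot\rho_0=0$, so $\dot\rho_0=0$. Lemma~\ref{lem:dimension} then gives $\alpha_0*\dot\rho=\dot\alpha_0*\rho$. Restricting to $G$ and using Assumption~\ref{A1}, we get
\[
\alpha_0(\{0\})\,\dot\rho=\dot\alpha_0(\{0\})\,\rho .
\]
As $\dot\rho$ has total mass zero, it vanishes. Then $\dot\alpha=0$ by \eqref{eq:linear}, and $\dot\theta=0$ by regularity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Put
\[
\Delta=\|q_N-q\|_{L^2(\nu)}+\|(1+|\omega|^2)(p_N-p)\|_{L^2(\nu)} .
\]
Each term is the norm of an average of independent centered variables in a Hilbert space. Before centering, these variables have norm at most $C(1+|W_k|)$. Hence $\bE\Delta^2\le C/N$.

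Let $D$ be defined as $D_N$, with $p,q$ in place of $p_N,q_N$. By \eqref{eq:channels}, $D=\|\hat\varphi H\|_{L^2(\nu)}$. Since $|\hat\alpha'(\omega)|\le M^3|\omega|$ on $\cT_M$, we have
\[
|D_N-D|\le C_1(1+|B'|)\Delta .
\]
We work on the event $C_1(1+|B|)\Delta\le\varepsilon$, which has probability at least $1-C/(N\varepsilon^2)$. The exponential bound follows from the inequality of Pinelis and Sakhanenko \cite{pinelis}. It states that if the $\Xi_k$ are independent, identically distributed and centered in a separable Hilbert space, with $\bE\|\Xi_1\|^m\le m!K^m/2$ for all $m\ge2$, then the norm of their average exceeds $t$ with probability at most $2\exp(-Nt^2/(2K^2+2Kt))$.

On this event the true pair $(S,B)$ is feasible, and every feasible pair satisfies $D\le\varepsilon(2+|B'|)$. Choose a ball $U$ around the origin on which $|\hat\varphi|\ge1/2$ and $|\hat\rho'|\ge1/2$ for all $S'\in\cT_M$. Then
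\[
D\ge c\|H\|_{L^2(U)}\qquad\text{and}\qquad\|H\|_{L^2(U)}\ge c|B'-B|-C .
\]
For small $\varepsilon$, the feasible matrices $B'$ are therefore bounded. So the feasible set is compact and an output exists. Every output satisfies
\begin{equation}\label{eq:feasible}
\ell(G^*)\le\ell(G),\qquad |B^*|\le C_2,\qquad\|H\|_{L^2(U)}\le C_2\varepsilon .
\end{equation}

Suppose that (a) fails for a sequence of pairs satisfying \eqref{eq:feasible} with $\varepsilon\to0$. Along a subsequence, the abstract tree is constant and the pairs converge to some $(S',B')$ with $S'\in\cT_M$. In the limit, $H=0$ on $U$ and $\ell(G')\le\ell(G)$. By Lemma~\ref{lem:cross} and Theorem~\ref{thm:main}, $B'=B$ and $S'$ is a translate of $S$. The velocity determines the orientation, and hence the root, so $S'=S$.

Let $h$ be the parameterization of the approximating tree composed with the inverse of the limiting parameterization. The maps $\gamma_e$, $\partial\gamma_e$, $a_e$ and $j_e$ converge uniformly, so $h$ eventually has all the properties in (a). This is a contradiction.

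In (b), the same argument and the injectivity of the family show that $(\theta^*,B^*)$ is arbitrarily close to $(\theta_0,B)$ when $\varepsilon$ is small. By Lemma~\ref{lem:linear}, $\|H\|_{L^2(U)}\ge c|\theta-\theta_0|$ near that point. We conclude with \eqref{eq:feasible}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fates}]
By \eqref{eq:channels}, $q\hat\rho=p\hat\alpha$ on $\bR^d$. Both sides are analytic for $|\operatorname{Im}\omega|<r$. At $\omega=-iu$ we obtain
\begin{equation}\label{eq:wald}
\Psi(u)=\frac{\kappa\,e^{u\cdot x_0}\,\bE e^{u\cdot Y}}{\bE e^{u\cdot X}}\,\big(F_\vartheta(u)-1\big).
\end{equation}
The first factor is bounded below on $|u|\le r/2$.

Let $\Delta$ be the supremum of $|\Psi_N-\Psi|$ on this ball. The derivatives in $u$ of $u\cdot We^{u\cdot Y}$ up to order $d$ have bounded variances there. The Sobolev inequality therefore gives $\bE\Delta^2\le C/N$. Since $\Psi\circ\pi_\vartheta=0$, the definition of $\vartheta^*$ and \eqref{eq:wald} give $\|F_\vartheta\circ\pi_{\vartheta^*}-1\|\le C\Delta$, the norm being that of $L^2(\{|u|\le r_0\})$. It remains to prove that
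\[
\|F_\vartheta\circ\pi_{\vartheta'}-1\|\ge c\operatorname{dist}(\vartheta',\vartheta)\qquad\text{for all }\vartheta'\in\Theta .
\]
By compactness, it suffices to show that $\vartheta'\mapsto F_\vartheta\circ\pi_{\vartheta'}-1$ vanishes only at the relabelings of $\vartheta$, and that its derivative at $\vartheta$ is injective.

The coordinates $z_k=w'_ke^{u\cdot b'_k}$ identify $Z_{\vartheta'}$ with the product of the open simplex $\{z_k>0,\ \sum z_k=1\}$ and the orthogonal complement of the $b'_k$. So $Z_{\vartheta'}$ is a connected analytic manifold. The image of $\pi_{\vartheta'}$ contains an open subset of it, and an analytic function that vanishes on that image vanishes on all of $Z_{\vartheta'}$.

\smallskip\noindent\emph{Uniqueness.}
Suppose that $F_\vartheta=1$ on $Z_{\vartheta'}$. If $n$ is orthogonal to all the $b'_k$, then $F_\vartheta(tn)=1$ for all $t$. Differentiating twice gives $n\cdot b_l=0$ for all $l$. Thus $b_l=\sum_kK_{lk}b'_k$ for an invertible matrix $K$, and on the simplex
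\[
\sum_lc_l\prod_kz_k^{K_{lk}}=1,\qquad c_l=w_l\prod_k(w'_k)^{-K_{lk}}>0 .
\]
Each term is bounded, so $K$ has nonnegative entries. Letting $z$ tend to the $k$th vertex shows that some row of $K$ is supported on $\{k\}$. After relabeling, $K$ is therefore diagonal with positive entries, and $c_l=1$.

On the edge joining vertices $k$ and $l$, we have $t^{K_{kk}}+(1-t)^{K_{ll}}=1$. Differentiating and letting $t\to0$ gives $K_{kk}=1$. Hence $b=b'$ and $w=w'$.

\smallskip\noindent\emph{The derivative.}
We have $F_\vartheta\circ\pi_{\vartheta'}-1=(F_\vartheta-F_{\vartheta'})\circ\pi_{\vartheta'}$. So a direction $(\dot w,\dot b)$ in the kernel satisfies
\[
\sum_lz_l\,(\dot w_l/w_l+u\cdot\dot b_l)=0\qquad\text{on }Z_\vartheta .
\]
Moving $u$ orthogonally to the $b_k$, for each fixed $z$, shows that $\dot b_l=\sum_kK_{lk}b_k$ for some matrix $K$. On the simplex we then have
\[
\sum_lz_l\Big(c_l+\sum_kK_{lk}\log z_k\Big)=0,\qquad c_l=\dot w_l/w_l-\sum_kK_{lk}\log w_k .
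\]
Let $z$ tend to an interior point of the face $z_k=0$. The coefficient of $\log z_k$ must tend to zero, so $\sum_{l\neq k}z_lK_{lk}=0$ on that face. Thus $K$ is diagonal. Along a segment approaching the face, parameterized by $z_k$, the derivative of the left-hand side is $K_{kk}\log z_k+O(1)$. So $K=0$. Finally $\sum_l c_lz_l=0$ on the simplex, so all the $c_l$ vanish, and $(\dot w,\dot b)=0$.
\end{proof}

\end{document}
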